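# Exact Sample Complexity of Distributed Signal Detection under Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds one draw from a $d$-dimensional spherical Gaussian and may communicate $\ell$ bits. A server must decide whether the mean is zero or has norm at least $\varepsilon\le1$. For private- and public-coin protocols, the number of users required is known up to unspecified constant factors. We determine it up to a factor $1+o(1)$, for all fixed error probabilities, as $d$ and $\ell$ grow at arbitrary relative speeds. We do the same for sequential and blackboard protocols.

The four answers are different. At a fixed number of bits per coordinate, public coins help if and only if that number is below $0.9063\ldots$. For $\ell=o(d)$, sequential interaction saves about 36% of the users of the best public-coin protocol, and unrestricted interaction saves about 55%. The lower bounds come from a maximum principle for the power function.

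**Keywords:** Gaussian mean testing, communication constraints, sharp asymptotics, shared randomness, interactive protocols

## 1. Introduction

In *Gaussian mean testing*, one observes i.i.d. samples $X_1,\dots,X_n$ from $\mathcal G(\mu,\mathbb I_d)$ and tests $\mu=0$ against $\|\mu\|\ge\varepsilon$, where $\varepsilon\in(0,1]$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Call a test *valid* if its type I error is at most $\alpha$ and its worst-case type II error is at most $\beta$. When the samples are fully observed, the sample complexity is asymptotic, as $d\to\infty$, to
$$n_0:=\frac{\tau\sqrt{2d}}{\varepsilon^2},\qquad \tau:=\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta),$$
where $\Phi$ is the standard normal distribution function (see Ingster and Suslina, 2003).

Acharya, Canonne, and Tyagi (2020) asked what happens when each sample belongs to a different user, who can send only $\ell\le d$ bits. They gave protocols with
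$$O\Big(\min\Big(\frac{d^{3/2}}{\ell\varepsilon^2},\frac d{\varepsilon^4}\Big)\Big)\ \text{users (private coins)},\qquad O\Big(\frac d{\sqrt\ell\,\varepsilon^2}\Big)\ \text{users (public coins)},$$
and conjectured that these orders are optimal. Szabó, Vuursteen, and van Zanten (2023) proved the conjecture. These results leave a constant-factor gap between the upper and lower bounds, so they give no distributed counterpart of the formula for $n_0$. In this paper we close the gap whenever $d$ and $\ell$ are large.

**Our results.** We consider four models. In *private-coin* protocols, users send their messages simultaneously and randomize independently. In *public-coin* protocols, they also share a random seed with each other and with the server. In *sequential* protocols, each user additionally sees the earlier messages. In *blackboard* protocols, users may speak repeatedly, each writing at most $\ell$ bits in total. Let $n_{\rm priv},n_{\rm pub},n_{\rm seq},n_{\rm bb}$ be the least numbers of users for which a valid protocol exists. Put
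$$r:=\ell/d,\qquad \lambda=\lambda(r):=1-4^{-r}.$$
Below, $a\sim b$ means that $a/b\to1$ as $\min(d,\ell)\to\infty$, uniformly over $\varepsilon\in(0,1]$. No relation between $\ell$ and $d$ is assumed.

**Theorem 1 (Private-Coin Sample Complexity)** *Let $h(x)=1/(1-x/2)$ for $0\le x\le1$, and $h(x)=1+x^2$ for $x\ge1$. Then $n_{\rm priv}\sim\bar n$, where $\bar n$ is the solution of $\bar n\,h(\lambda\sqrt{\bar n})=n_0^2$.*

In particular, $n_{\rm priv}\sim n_0/\lambda$ for $\ell\gg\varepsilon^2\sqrt d$, and $n_{\rm priv}\sim2\tau^2d/\varepsilon^4$ for $\ell\ll\varepsilon^2\sqrt d$. The theorem also describes the whole transition between these regimes. When $\lambda\sqrt{\bar n}<1$, our optimal protocol quantizes only a fraction of the coordinates and monitors the rest through their norm.

**Theorem 2 (Public-Coin Sample Complexity)** *Let $r_*=0.9063\ldots$ be the positive root of $4^r=1+2r\ln4$. Set $\eta(r)=\lambda(r_*)^2\,r/r_*$ for $r\le r_*$, and $\eta(r)=\lambda(r)^2$ for $r\ge r_*$. Then $n_{\rm pub}\sim n_0/\sqrt{\eta(r)}$.*

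Consequently, if $\ell/d$ tends to a positive limit, then $n_{\rm pub}\sim n_{\rm priv}$ exactly when that limit is at least $r_*$.

**Theorem 3 (Interactive Sample Complexity)** *We have*
$$n_{\rm seq}\sim \frac{n_0}{\sqrt{1-4^{-r}}},\qquad n_{\rm bb}\sim \frac{n_0}{\sqrt{1-16^{-r}}}.$$
*The second bound is attained with two rounds of communication.*

For $1\ll\ell\ll d$, the theorems read as follows, with constants rounded.

| Model | Sample complexity |
|---|---|
| Private-coin, $\ell\ll\varepsilon^2\sqrt d$ | $2\tau^2\,d/\varepsilon^4$ |
| Private-coin, $\ell\gg\varepsilon^2\sqrt d$ | $1.020\,\tau\,d^{3/2}/(\ell\varepsilon^2)$ |
| Public-coin | $1.882\,\tau\,d/(\sqrt\ell\,\varepsilon^2)$ |
| Sequential | $1.201\,\tau\,d/(\sqrt\ell\,\varepsilon^2)$ |
| Blackboard | $0.849\,\tau\,d/(\sqrt\ell\,\varepsilon^2)$ |

Although $\ell$ may grow arbitrarily slowly, we do not determine the constants for bounded $\ell$; see Section 5.

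**Related work.** The closest works are Acharya et al. (2020) and Szabó et al. (2022, 2023). Canonne and Nimitt (2026) extend the upper bounds to short seeds and heterogeneous users. All of these results hold up to constant factors. Acharya, Canonne, Liu, Sun, and Tyagi (2020) study sequential protocols for discrete distributions, also at the level of rates. Kipnis (2026) discusses sharp constants in centralized testing. Under communication constraints, Hadar et al. (2019) obtain the sharp constant $2\ln2$ for two-party correlation estimation, and Barnes et al. (2019) bound the trace of the Fisher information of a message.

We use several existing ideas.

- Splitting coordinates among users, sending norms, and projecting at random come from Acharya et al. (2020).
- Our quantizer samples from the convex hull of a spherical code, as in Gandikota et al. (2019); see also Albasyoni et al. (2020).
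- Having users correlate their data with a preliminary estimate appears, under local privacy, in Butucea et al. (2023).
- Szabó et al. (2023) hide the signal in the directions about which a private-coin protocol is least informative. Our private-coin bound optimizes a weighting of these directions.

Other borrowed tools are credited where they appear.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $N$ for a standard normal variable. The Gaussian isoperimetric function $\mathcal I:=\Phi'\circ\Phi^{-1}$ is continuous and concave on $[0,1]$, and $\int_\alpha^{1-\beta}dy/\mathcal I(y)=\tau$.

Once its public seed is fixed, a blackboard protocol is a finite binary tree. Each internal node belongs to a user, who chooses the next bit from their sample and private randomness. No user owns more than $\ell$ nodes on any path. The other three models are special cases.

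The function $\eta$ is the least concave majorant of $\lambda^2$. Indeed, $\lambda^2$ is convex and then concave, and its tangent at $r_*$ passes through the origin. The function $1/h$ is convex. Moreover, $1+x^2\le h(x)\le2(1+x^2)$, and $h(x)\le h(cx)\le c^2h(x)$ for $c\ge1$.

**Asymptotic conventions.** In the four models, respectively, let
$$\Lambda=\Lambda(n):=\quad n\,h(\lambda\sqrt n),\qquad n^2\eta(r),\qquad n^2\lambda,\qquad n^2(1-16^{-r}).$$
Each theorem says that the sample complexity is asymptotic to the solution of $\Lambda(n)=n_0^2$. For $c\ge1$ we have $c\le\Lambda(cn)/\Lambda(n)\le c^2$. It therefore suffices to consider sequences of parameters with
$$d,\ell\to\infty,\qquad \Lambda\varepsilon^4/(2d)\to t^2,\quad t\in(0,\infty),\tag{1}$$
and to prove two statements.

- **(U)** If $t>\tau$, then for every sufficiently small fixed $\delta>0$, a valid protocol with $n+\lceil\delta n\rceil$ users eventually exists.
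- **(L)** If valid protocols with $n$ users exist along the sequence, then $t\ge\tau$.

We assume (1) from now on and pass to subsequences freely. Put $k:=d\lambda\asymp\min(\ell,d)$. Both $n$ and $k$ tend to infinity. In the three models with public coins, $\Lambda\asymp n^2\lambda$, so
$$n\asymp\frac d{\varepsilon^2\sqrt k}\gtrsim\frac d{\sqrt k},\qquad \frac d{nk}\lesssim k^{-1/2}\to0.\tag{2}$$

**Two known results.** The first is used only to dispose of large means.

**Fact 4 (Szabó et al., 2023, Theorem 3.2)** *For each $\delta\in(0,1)$ there is $C$ such that $n'$ users can test $\mu=0$ against $\|\mu\|\ge\rho$, with errors summing to at most $\delta$, whenever $\rho^2\ge C\frac{\sqrt d}{n'}\min(a,\sqrt{n'})$. Here $a=d/\min(\ell,d)$ for private coins, and $a=\sqrt{d/\min(\ell,d)}$ for public coins.*

**Fact 5 (Wyner, 1967)** *For fixed $c\in(0,1)$, the unit sphere of $\mathbb R^m$ can be covered by $(1-c^2)^{-m/2}e^{o(m)}$ caps $\{x:\langle x,y\rangle\ge c\}$ with $\|y\|=1$.*

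### 2.1. Lower bound framework

In all lower-bound arguments, expectations are taken under $\mu=0$.

**Definition 6** *A* view *is a $\sigma$-field $\mathcal F$ given which $X_1,\dots,X_n$ are independent, with conditional densities $f_i$ relative to $\mathcal G(0,\mathbb I_d)$ satisfying $\mathbb E\|f_i\|_\infty\le2^\ell$. For a view, set*
$$K_i=\ln\|f_i\|_\infty,\quad S_i=\mathbb E[X_i\mid\mathcal F],\quad \Sigma_i=\operatorname{Cov}(X_i\mid\mathcal F),\quad H_i=\mathbb E[X_iX_i^\top-\mathbb I\mid\mathcal F].$$

The next lemma is proved in Appendix C.

**Lemma 7** *(a) The transcript of a protocol with a fixed seed generates a view.*

*(b) Every view satisfies*
$$\operatorname{tr}H_i-\ln\det\Sigma_i\le2K_i,\qquad \mathbb EK_i\le\ell\ln2,\qquad \mathbb E(K_i-\ell\ln2)_+\le1.$$
*For each fixed $p$, also $\mathbb EK_i^p\lesssim\ell^p$ and $\mathbb E\|S_i\|^{2p}\lesssim k^p$.*

*(c) For one user sending one $\ell$-bit message, $J:=\operatorname{Cov}(S_1)$ satisfies $J\preceq\mathbb I$, $\operatorname{tr}J\le k$, and $\|J\|_F^2\le d\,\eta(r)$.*

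**Definition 8** *A sequence of random variables $Y$ is* dominated *if $\limsup\mathbb E(Y-c)_+\le\mathbb E(N-c)_+$ for every $c\in\mathbb R$.*

Put $\sigma^2:=2d\Lambda$. For a matrix $\Gamma\succeq0$, let
$$\Xi_\Gamma:=\sum_{i\ne j}S_i^\top\Gamma S_j+\sum_i\operatorname{tr}(\Gamma H_i).$$

**Lemma 9 (Maximum Principle Bound)** *Statement (L) holds in each of the following cases.*

*(a) The model has public coins, and $\Xi_{\mathbb I}/\sigma$ is dominated for every sequence of its protocols with fixed seeds.*

*(b) The model is private-coin, and the following holds for every $\delta>0$. For every sequence of protocols and unit vectors $u$, there are $\Gamma\succeq0$ with $\Gamma u=0$ and $\operatorname{tr}\Gamma=d-1$ such that $\Xi_\Gamma/((1+2\delta)\sigma)$ is dominated.*

**Proof** Let $F(\mu)$ be the rejection probability, a smooth function of $\mu$. Let $\phi$ be the rejection probability given the transcript. With a fixed seed and $W=\sum_iX_i$, differentiating the Gaussian density gives
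$$\nabla^2F(0)=\mathbb E[\phi\,(WW^\top-n\mathbb I)],\qquad \operatorname{tr}(\Gamma\nabla^2F(0))=\mathbb E[\phi\,\Xi_\Gamma].$$
For any $Y$ and $c$, we have $\mathbb E[\phi Y]\le\mathbb E(Y-c)_++c\,\mathbb E\phi$. Also $\inf_c\{\mathbb E(N-c)_++cp\}=\mathcal I(p)$. Hence a dominated sequence satisfies $\mathbb E[\phi Y]\le\mathcal I(\mathbb E\phi)+o(1)$. The hypotheses concern all sequences, so this $o(1)$ is uniform over protocols and over $u$.

In case (a), average over the seed using the concavity of $\mathcal I$. Then replace $\mathbb I$ by $\Gamma=\mathbb I-uu^\top$, which costs $|u^\top\nabla^2F(0)u|\le2n=o(\sigma)$. In case (b), let $\delta\to0$ slowly.

Each model is closed under translating the inputs, so the resulting bound holds at every $\mu$. Thus there is a positive sequence $\zeta\to0$ such that, for all $\mu$ and unit $u$, some $\Gamma\succeq0$ satisfies
$$\Gamma u=0,\qquad\operatorname{tr}\Gamma=d-1,\qquad\operatorname{tr}(\Gamma\nabla^2F(\mu))<\sigma\big(\mathcal I(F(\mu))+\zeta\big).\tag{3}$$

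For a valid protocol, $0<F<1$ everywhere. Let $G(p)=\int_\alpha^pdy/(\mathcal I(y)+\zeta)$, and minimize
$$G(F(\mu))-\frac{\sigma\|\mu\|^2}{2(d-1)}\qquad\text{over }\|\mu\|\le\varepsilon.$$
At an interior minimizer we would have
$$G'(F)\nabla^2F+G''(F)\nabla F\nabla F^\top\succeq\frac\sigma{d-1}\mathbb I.$$
Choose $u$ so that $\nabla F$ is a multiple of $u$, and take the trace against the matrix $\Gamma$ of (3). This gives $\operatorname{tr}(\Gamma\nabla^2F)\ge\sigma(\mathcal I(F)+\zeta)$, a contradiction.

So a minimizer has $\|\mu\|=\varepsilon$, and there $F(\mu)\ge1-\beta$. Comparing with the origin, where $G(F(0))\le0$, gives $G(1-\beta)\le\sigma\varepsilon^2/(2(d-1))$. The two sides tend to $\tau$ and $t$. ∎

## 3. Upper Bounds

Fix a small $\delta>0$. In this section and Appendix A, the constants in $O(\delta)$ are absolute. Other implicit constants may depend on $\delta$ and on the limits of the parameter sequence.

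We first reduce testing to estimating $\|\mu\|^2$. By Fact 4 and (1), an additional $\lceil\delta n\rceil$ users can detect $\|\mu\|\ge C_0\varepsilon$ with error at most $\delta$, for a constant $C_0=C_0(\delta,t)\ge1$. Call an estimator $\widehat E$ *accurate* if, along every sequence with $\|\mu\|\le C_0\varepsilon$,
$$\widehat E=(1+O(\delta))\|\mu\|^2+(1+O(\delta))\sqrt{2d/\Lambda}\;Z,$$
where the factors are deterministic and $Z\to N$ in law.

An accurate estimator yields (U). Choose $z$ with $\Phi^{-1}(1-\alpha)<z<t-\Phi^{-1}(1-\beta)$. Reject if $\widehat E>z\sqrt{2d/\Lambda}$ or if the additional users reject. Since $\varepsilon^2\sim t\sqrt{2d/\Lambda}$, the limiting errors are at most $1-\Phi(z)<\alpha$ and $\Phi(z-t)<\beta$, up to terms that vanish with $\delta$.

Our estimators use a quantizer of fixed dimension, constructed in Appendix A.

**Lemma 10** *Let $r_0>0$ and $0<\lambda_0<\lambda(r_0)$. There are an integer $m$ and a randomized map $X\mapsto Y$ on $\mathbb R^m$, taking at most $2^{\lfloor r_0m\rfloor}$ values, such that for $X\sim\mathcal G(\theta,\mathbb I_m)$,*
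$$\mathbb E_\theta Y=\lambda_0\kappa(\theta)\theta,\qquad\mathbb E_0YY^\top=\lambda_0\mathbb I,\qquad\mathbb E_0YX^\top=\lambda_0\kappa(0)\mathbb I.$$
*The scalar $\kappa(\theta)$ satisfies $|\kappa(\theta)-1|\le\delta$ for $\|\theta\|\le C_0$.*

**Encoding vectors.** Assume $r\to r_\infty\in[0,\infty]$ and $x:=\lambda\sqrt n\to x_\infty\in[0,\infty]$. Put $p=\min(x_\infty,1)$ in the private-coin model, and $p=1$ in the interactive models. The first $\lceil pd\rceil$ coordinates are *active*.

If $p>0$, split the active coordinates into $D$ blocks of length $m$, padding with private $\mathcal G(0,1)$ variables. Arrange the blocks into $g$ groups as follows.

- If $r_\infty>0$, in which case $p=1$, take $r_0=(1-2\delta)\min(r_\infty,1/\delta)$ and $g=1$.
- If $r_\infty=0$, take $r_0=\delta$. Use $g=\lceil D/b\rceil$ groups of at most $b=\lfloor(1-\delta)\ell/(\delta m)\rfloor$ blocks each.

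Set $\lambda_0=(1-\delta)\lambda(r_0)$. User $i$ applies Lemma 10 independently to each block of group $i\bmod g$. This eventually takes at most $(1-\delta)\ell$ bits. Let $Y_i$ be the resulting vector, with zeros in all other blocks. In both cases,
$$\lambda_0/g=(1+O(\delta))\,\lambda/p,\qquad n/g\to\infty.\tag{4}$$
The first relation uses the concavity of $\lambda$ when $r_\infty>0$, and $\lambda\sim r\ln4$ when $r_\infty=0$. The second holds because $n\lambda=x\sqrt n\to\infty$ for private coins, and $n\lambda\gtrsim\sqrt k$ otherwise.

**Encoding scalars.** The remaining bits carry up to two real numbers, with $b'=\lfloor\delta\ell/2\rfloor$ bits each. Put $L=2^{b'/2}\to\infty$. To send a number *at scale $s$*, where $s$ is publicly known, clip it to $[-Ls,Ls]$. Then round it, randomly and without bias, to a uniform grid of $2^{b'}$ points on this interval. The mesh of the grid is $o(s)$.

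### 3.1. Private-Coin Upper Bound

Let $Z_i^{\rm a}$ and $Z_i^{\rm b}$ be the squared norms of the active and inactive parts of $X_i$, each minus its dimension. Put $\Omega=n^2\lambda^2/p^2$, or $\Omega=0$ if $p=0$.

> **Algorithm 1.** User $i$ sends $Y_i$, and sends $Z_i^{\rm a}$ and $Z_i^{\rm b}$ at scale $\sqrt d$. The server subtracts from each received scalar its expectation under $\mu=0$. Using the results in place of the $Z$'s, it computes
> $$\widehat E=\frac{T+\sum_iZ_i^{\rm a}}{\Omega+n}+\frac1n\sum_iZ_i^{\rm b},\qquad T=\sum_{i\ne j}\langle Y_i,Y_j\rangle.$$

**Lemma 11** *The estimator of Algorithm 1 is accurate.*

The proof is in Appendix A. It shows that the variance is, up to a factor $1+O(\delta)$,
$$\frac{2pd}{\Omega+n}+\frac{2(1-p)d}n\sim\frac{2d}{n\,h(x)}.\tag{5}$$
To check (5), note that for $x_\infty\ge1$ the left side is $2d/(n(1+x^2))$. For $x_\infty<1$ it is asymptotic to $(2d/n)(1-x_\infty/2)$. The lemma gives the upper bound in Theorem 1.

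### 3.2. Public-Coin Upper Bound

The users apply a common uniformly random rotation and keep the first $d'=\min(d,\lceil\ell/r_*\rceil)$ coordinates. Since $d'\to\infty$, with probability $1-o(1)$ the new mean has squared norm at least $(1-\delta)\|\mu\|^2d'/d$.

They then run the private-coin protocol in dimension $d'$, with errors $\alpha$ and $\beta-\delta$. Let $\tau'$ be the corresponding value of $\tau$. As $h(x)\ge x^2$, the upper bound of Theorem 1 shows that
$$(1+o(1))\frac{\tau'\sqrt{2d'}}{(1-\delta)\,\varepsilon^2\,(d'/d)\,\lambda(\ell/d')}$$
users suffice. Now $(d'/d)\lambda(\ell/d')^2\sim\eta(r)$. Letting $\delta\to0$ gives the upper bound in Theorem 2.

### 3.3. Interactive Upper Bounds

Interaction lets a user correlate their *unquantized* sample with the other users' messages.

> **Algorithm 2 (sequential).** User $j$ computes $M_j=\sum_{i<j}Y_i$. They send $Y_j$, and send $\langle X_j,M_j\rangle$ at scale $\|M_j\|$. From the received values the server computes $\widehat E=T/\Lambda$, where $T=2\sum_j\langle X_j,M_j\rangle$.

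> **Algorithm 3 (blackboard).** In the first round, each user $j$ writes $Y_j$. Let $M_j=\sum_{i<j}Y_i$ and $M_j'=\sum_{i>j}Y_i$. In the second round, user $j$ writes $\langle X_j,M_j\rangle$ and $\langle X_j,M'_j\rangle$, at scales $\|M_j\|$ and $\|M'_j\|$. From the received values the server computes $\widehat E=T/\Lambda$, where
> $$T=2\sum_j\langle X_j,M_j+M_j'\rangle-\sum_{i\ne j}\langle Y_i,Y_j\rangle.$$

**Lemma 12** *The estimators of Algorithms 2 and 3 are accurate.*

This lemma, also proved in Appendix A, gives the upper bounds in Theorem 3.

## 4. Lower Bounds

### 4.1. Where the constants come from, and the main difficulty

This subsection is motivation only. By Lemma 9, we must compare $\Xi_\Gamma$ with a Gaussian of variance $\sigma^2$. The main part of $\Xi_{\mathbb I}$ is
$$q:=\sum_{i\ne j}\langle S_i,S_j\rangle.$$
One term of this sum has second moment at most $d\eta(r)$ for simultaneous messages, and at most $d\lambda$ for sequential ones. On a blackboard, entropy considerations force $\langle X_i,X_j\rangle$ to retain an expected conditional variance of at least $d\,16^{-r}$. This leaves at most $d(1-16^{-r})$ for its conditional mean.

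These variances suggest the three constants, but a variance bound does not imply domination. For simultaneous and sequential protocols we can use a limit theorem or a martingale embedding. On a blackboard, the $S_i$ may be strongly dependent, and $q$ need not be asymptotically normal. There we show, by the method of moments, that a stopped version of $q$ becomes Gaussian after adding conditionally centered noise.

### 4.2. Private- and public-coin protocols

For simultaneous messages with a fixed seed, let $J_i=\operatorname{Cov}(S_i)$ and $\bar J=\frac1n\sum_iJ_i$. The following lemma is proved in Appendix B.

**Lemma 13** *Let $\Gamma\succeq0$ with $\|\Gamma\|=O(1)$, and put $\tilde J=\Gamma^{1/2}\bar J\,\Gamma^{1/2}$. Suppose that*
$$2n^2\|\tilde J\|_F^2+2n\|\Gamma\|_F^2\le(1+o(1))s^2,\qquad n\|\tilde J\|=o(s),\qquad s^2\gtrsim n^{3/2}k.$$
*Then $\Xi_\Gamma/s$ is dominated.*

**Proof of the lower bound in Theorem 2** Take $\Gamma=\mathbb I$ and $s=\sigma\asymp n\sqrt k$. By Lemma 7(c), $\|\bar J\|\le1$ and $2n^2\|\bar J\|_F^2\le\sigma^2$. By (2), $nd=o(\sigma^2)$. So Lemmas 13 and 9(a) apply. ∎

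**Proof of the lower bound in Theorem 1** Fix $\delta>0$ and a unit vector $u$, and write $x=\lambda\sqrt n$. Let $j_1,\dots,j_{d-1}$ be the eigenvalues of the compression of $\bar J$ to $u^\perp$, and set $y_a=\sqrt n\,j_a+\delta x$. By Lemma 7(c), the average of the $y_a$ is at most $(1+2\delta)x$ for large $d$.

Let $h_0$ be the harmonic mean of the numbers $1+y_a^2$. Since $1/(1+y^2)\ge1/h(y)$ and $1/h$ is convex,
$$h_0\le h((1+2\delta)x)\le(1+2\delta)^2h(x).$$
Define $\Gamma$ by $\Gamma u=0$, with eigenvalue $\gamma_a=h_0/(1+y_a^2)$ on the $a$th eigenvector of the compression. Then $\operatorname{tr}\Gamma=d-1$, and
$$2n^2\|\tilde J\|_F^2+2n\|\Gamma\|_F^2=2n\sum_a\gamma_a^2(1+nj_a^2)\le2nh_0(d-1)\le(1+2\delta)^2\sigma^2.$$
Since $y_a\ge\delta x$, we also have
$$\|\Gamma\|\le\frac{h_0}{1+\delta^2x^2}=O(1),\qquad n\|\tilde J\|=\max_an\gamma_aj_a\le\frac{\sqrt n\,h_0}{\sqrt{1+\delta^2x^2}}=O(\sigma/\sqrt d).$$
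Finally, $\sigma^2\ge2dn(1+x^2)\ge4n^{3/2}k$. Apply Lemma 13 with $s=(1+2\delta)\sigma$, and then Lemma 9(b). ∎

### 4.3. Interactive protocols

Here $\sigma^2\asymp n^2k$. Jensen's inequality and (2) give
$$\mathbb E\Big(\sum_i\operatorname{tr}H_i\Big)^2\le2nd=o(\sigma^2).\tag{6}$$
By Lemma 9(a), it therefore suffices to show that $q/\sigma$ is dominated.

**Proof of the sequential lower bound in Theorem 3** In this model $\sigma^2=2n^2k$. Let $M_j=\sum_{i<j}S_i$. The vector $S_j$ is determined by the first $j$ messages. Given everything held by the earlier users, it is centered and satisfies Lemma 7(c).

It follows that $\|M_j\|^2$ is at most $(j-1)k$ plus a martingale with increments
$$2\langle S_i,M_i\rangle+\|S_i\|^2-\mathbb E\big[\|S_i\|^2\mid\text{past}\big].$$
This martingale has variance $O(n(nk+k^2))=o(n^2k^2)$. Hence $V:=4\sum_j\|M_j\|^2$ satisfies $\mathbb E(V-\sigma^2)_+=o(\sigma^2)$.

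The variable $q$ is the conditional expectation, given the transcript, of $q'=2\sum_j\langle X_j,M_j\rangle$. Realize $X_j$ as the increment over $[j-1,j]$ of a Brownian motion in $\mathbb R^d$. Then $q'$ is the terminal value of a continuous martingale with quadratic variation $V$. By the Dambis–Dubins–Schwarz theorem, $q'=B_V$ for a Brownian motion $B$ in a filtration where $V$ is a stopping time. Jensen's inequality and optional stopping give
$$\mathbb E(q-c\sigma)_+\le\mathbb E(B_{\max(V,\sigma^2)}-c\sigma)_+\le\sigma\,\mathbb E(N-c)_++\sqrt{\mathbb E(V-\sigma^2)_+}.$$
So $q/\sigma$ is dominated. ∎

For blackboard protocols, $\sigma^2=2n^2d(1-16^{-r})$. Given a symmetric $n\times n$ matrix $w$ with zero diagonal, write
$$\rho=w\mathbf 1,\qquad q=\mathbf 1^\top w\mathbf 1,\qquad V=4\|\rho\|^2-2\|w\|_F^2.$$
The matrix *of a view* has entries $w_{ij}=\langle S_i,S_j\rangle$ for $i\ne j$. It equals $\mathbb E[G\mid\mathcal F]$, where $G$ is the Gram matrix of the samples with its diagonal set to zero. The next two lemmas are proved in Appendix B.

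**Lemma 14** *For every sequence of views:*

1. $\mathbb E[q^2+\|\rho\|^2+\|w\|_F^2]\lesssim\sigma^2$, *with an absolute constant;*
2. $\mathbb E[\|w\|+\|\rho\|_\infty]=o(\sigma)$;
3. $\mathbb E(V-\sigma^2)_+=o(\sigma^2)$.

Define the Hermite polynomials by $\sum_s\mathrm{He}_s(q;V)\theta^s/s!=e^{\theta q-\theta^2V/2}$. Let
$$\mathcal M_s(w)=\sum_{i_1,\dots,i_{2s}\text{ distinct}}w_{i_1i_2}\cdots w_{i_{2s-1}i_{2s}}.$$
Up to normalization, these are the coefficients of the matching polynomial of Heilmann and Lieb (1972).

**Lemma 15** *Suppose $|q|,\|\rho\|,\|w\|_F\le R$ and $\|w\|,\|\rho\|_\infty\le\delta\le1$. Then $|\mathcal M_s(w)-\mathrm{He}_s(q;V)|\le C(s,R)\,\delta$.*

**Proof of the blackboard lower bound in Theorem 3** We reveal the bits continuously, a device from information complexity (see Braverman et al., 2013). Consider a node whose children have probabilities $1-p,p$ and posterior laws $\nu^0,\nu^1$. Run a Brownian motion $\theta$ from $p$ until it reaches $0$ or $1$, and then move to that child. On reaching a leaf, draw the samples from its posterior. The leaf and the samples have the correct joint law.

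At an intermediate time, the posterior is $(1-\theta)\nu^0+\theta\nu^1$. This is a product measure, because $\nu^0$ and $\nu^1$ differ only in the speaker's factor. Its marginal densities are conditional expectations of the final ones, so $\mathbb E\|f_i\|_\infty\le2^\ell$ still holds. Thus every stopping time defines a view. The matrices of these views form a continuous martingale that starts at zero. Divide all these matrices by $\sigma$.

*Stopping.* Fix $R$, and let $\delta\to0$ sufficiently slowly along the sequence. Stop as soon as one of $|q|,\|\rho\|,\|w\|_F$ reaches $R$, or one of $\|w\|,\|\rho\|_\infty$ reaches $\delta$, or the protocol ends. These five quantities are seminorms of $w$. By Doob's inequality and Lemma 14, we stop early with probability $O(R^{-2})+o(1)$.

Let $w,q,V$ now denote the stopped values, and let $q_{\rm end}$ be the value at the leaf. Cauchy–Schwarz gives
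$$\mathbb E|q_{\rm end}-q|\le O(1/R)+o(1).\tag{7}$$

*Moments.* Conditional independence gives $\mathcal M_s(w)=\mathbb E[\mathcal M_s(G/\sigma)\mid\mathcal F]$ for the stopped view $\mathcal F$. This has mean zero for $s\ge1$. By Lemma 15, $\mathbb E\,\mathrm{He}_s(q;V)\to0$.

Put $V'=\min(V,1)$. Applying Lemma 14(3) to the stopped view gives $\mathbb E|V-V'|\to0$. As $q$ and $V$ are bounded, $\mathbb E\,\mathrm{He}_s(q;V')\to0$ too.

Let $Y=q+\sqrt{1-V'}\,N$, with $N$ independent of everything else. The generating function shows that
$$\mathbb E\,\mathrm{He}_s(Y;1)=\mathbb E\,\mathrm{He}_s(q;V')\to0\qquad\text{for all }s\ge1.$$
Hence all moments of $Y$ converge to those of $N$. By Jensen's inequality,
$$\mathbb E(q-c)_+\le\mathbb E(Y-c)_+\to\mathbb E(N-c)_+.$$
Combining this with (7) and letting $R\to\infty$ shows that $q_{\rm end}$ is dominated. ∎

## 5. Connections and Open Problems

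The quantity $4^{-r}$ is the distortion–rate function of a standard Gaussian source. At a fixed rate $r$, the squared efficiencies $(n_0/n)^2$ of the four models converge to
$$(1-4^{-r})^2\ \le\ \eta(r)\ <\ 1-4^{-r}\ <\ 1-16^{-r}.$$
This ordering has a simple reading. Split each sample into a quantized part and a residual. Simultaneous messages reveal inner products between quantized parts. Public coins allow the bits to be concentrated on a random subspace, which produces the concave majorant. Sequential protocols recover one of the two cross terms with a residual, and blackboard protocols recover both. Theorem 3 shows that further rounds gain nothing asymptotically.

Two questions remain. The first is to find the constants for bounded $\ell$, where scalars are no longer free to send and the rate–distortion bound is not attained. The second is to find how many shared random bits are needed to attain $\eta(r)$. This would sharpen the tradeoff of Canonne and Nimitt (2026).

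## Appendix A. Omitted Proofs: Upper Bounds

### A.1. Proof of Lemma 10

Let $c=\sqrt{\lambda_0}$, and let $m$ be a large power of two. Since $(1-c^2)^{-1/2}<2^{r_0}$, Fact 5 gives a set $\mathcal C$ of cap centers with $m^2|\mathcal C|\le2^{\lfloor r_0m\rfloor}$. The support function of $\mathcal C$ is at least $c$ on the sphere. So the convex hull of $\mathcal C$ contains the ball of radius $c$.

Choose $O$ uniformly among the $m^2$ products of a cyclic shift and a diagonal matrix whose diagonal is a row of the $\pm1$ Hadamard matrix. For every matrix $A$ we have $\mathbb E[O^\top AO]=(\operatorname{tr}A/m)\mathbb I$. Indeed, the signs cancel the off-diagonal entries, and the shifts equalize the diagonal.

Given $X\neq0$ and $O$, draw $y\in\mathcal C$ with mean $cOX/\|X\|$, by a rule that depends only on $OX$. Output $Y=c\sqrt m\,O^\top y$. Under $\theta=0$, the vector $OX$ is independent of $O$, so $\mathbb E_0YY^\top=\lambda_0\mathbb I$. Moreover,
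$$\mathbb E[Y\mid X]=\lambda_0\sqrt m\,X/\|X\|.$$

By rotational symmetry, $\mathbb E_\theta Y=\lambda_0\kappa(\theta)\theta$ with $\kappa(\theta)=f(\|\theta\|)/\|\theta\|$ and $\kappa(0)=f'(0)$. Here, with $\xi\sim\chi^2_{m-1}$ independent of $N$,
$$f(s)=\mathbb E\frac{\sqrt m\,(s+N)}{((s+N)^2+\xi)^{1/2}},\qquad f'(s)=\mathbb E\frac{\sqrt m\,\xi}{((s+N)^2+\xi)^{3/2}}.$$
As $m\to\infty$, the last integrand tends to $1$ in probability, uniformly for $s\le C_0$. It is at most $\sqrt{m/\xi}$, which is bounded in $L^2$. So $f'\to1$ uniformly on $[0,C_0]$, and $f(0)=0$ gives the bound on $\kappa$. Differentiating $\mathbb E_\theta Y$ at zero gives the formula for $\mathbb E_0YX^\top$. ∎

### A.2. Proof of Lemmas 11 and 12

Put $v=2d/\Lambda$, so that $\varepsilon^2\asymp\sqrt v$. For Algorithms 2 and 3, put $\Omega=\Lambda$. In all three algorithms, the denominator of $T$ is then of order $\Lambda$. We first suppose that scalars are sent exactly. If $p=0$, the statements about $T$ are vacuous.

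**Mean.** Write $T=2\sum_B\sum_{i<j}\psi_{ijB}$, where $B$ runs over the active blocks. Let $\lambda_i=\lambda_0$ if user $i$ encodes $B$, and $\lambda_i=0$ otherwise. We attach a weight $\omega_{ijB}$ to each kernel:

| Algorithm | $\psi_{ijB}$ | $\omega_{ijB}$ |
|---|---|---|
| 1 | $\langle Y_{iB},Y_{jB}\rangle$ | $\lambda_i\lambda_j$ |
| 2 | $\langle Y_{iB},X_{jB}\rangle$ | $\lambda_i$ |
| 3 | $\langle Y_{iB},X_{jB}\rangle+\langle X_{iB},Y_{jB}\rangle-\langle Y_{iB},Y_{jB}\rangle$ | $\lambda_i+\lambda_j-\lambda_i\lambda_j$ |

By Lemma 10,
$$\mathbb E_\mu\psi_{ijB}=(1+O(\delta))\,\omega_{ijB}\|\mu_B\|^2,\qquad\mathbb E_0\psi_{ijB}^2=(1+O(\delta))\,m\,\omega_{ijB}.$$
For instance, in the third row the second moment is exactly $m(\omega_{ijB}+2(1-\kappa(0))^2\lambda_i\lambda_j)$.

The users who encode $B$ form a residue class modulo $g$. So (4) and the identity $2\lambda-\lambda^2=1-16^{-r}$ give $2\sum_{i<j}\omega_{ijB}=(1+O(\delta))\Omega$, uniformly in $B$. Therefore $\mathbb E_\mu\widehat E=(1+O(\delta))\|\mu\|^2$.

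**Linear part.** Center each pair $(X_{iB},Y_{iB})$, and expand $T-\mathbb ET=T_1+T_2$ into parts that are linear and bilinear in the centered variables. Extend $\omega$ symmetrically, and let $a=\max_{i,B}\sum_{j\ne i}\omega_{ijB}$. Nonzero weights are bounded below by a constant, so
$$\operatorname{Var}T_1\lesssim\sum_B\|\mu_B\|^2\sum_i\Big(\sum_{j\ne i}\omega_{ijB}\Big)^2\lesssim\varepsilon^2a\Lambda.$$
In Algorithm 1, $a\lesssim n\lambda\le\sqrt\Lambda$, so $\varepsilon^2a\lesssim\sqrt d$. In the other two, $\varepsilon^2a\le\varepsilon^2n\lesssim d/\sqrt k$. In all cases $\operatorname{Var}(T_1/\Lambda)=o(v)$.

**Main part.** Split the inactive coordinates also into blocks of length at most $m$. After removing the contribution of $T_1$, the variable $\widehat E-\mathbb E\widehat E$ is a sum of $O(d)$ independent centered variables $\xi_B$, one for each block.

Within a block, the bilinear terms for different pairs are uncorrelated with each other and with the norm terms. Under $\mu=0$, the total variance is thus $(1+O(\delta))v$. For Algorithm 1 this uses (5).

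Applying Burkholder's inequality in each of the two user indices gives $\mathbb E\xi_B^4\lesssim\Lambda^{-2}$, uniformly for $\|\mu_B\|\le C_0$.

There are finitely many types of kernel, and their moments are continuous in $\mu_B$. Hence $\operatorname{Var}_\mu\xi_B=\operatorname{Var}_0\xi_B+o(1/\Lambda)$, uniformly over blocks with $\|\mu_B\|\le d^{-1/4}$. There are at most $C_0^2\sqrt d$ other blocks, and they contribute $o(v)$. So the total variance under $\mu$ is also $(1+O(\delta))v$.

Since $\sum_B\mathbb E\xi_B^4\lesssim d/\Lambda^2=o(v^2)$, Lyapunov's theorem shows that $\widehat E$ is accurate when scalars are sent exactly.

It remains to show that encoding the scalars changes $\widehat E$ by $o(\sqrt v)$ in $L^1$. A scalar whose $L^4$ norm is $O(s)$, sent at scale $s$, incurs an error with second moment $o(s^2)$. We must also control the bias.

**Norms.** Let $d'$ be the dimension of one of the two parts. Let $e(z)$ be the clipping error when its squared norm is $z$. The Poisson mixture representation of the noncentral chi-square law gives
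$$\frac{d}{d\nu}\mathbb E\,e(\chi^2_{d'}(\nu))=\tfrac12\,\mathbb E\big[e(\chi^2_{d'+2}(\nu))-e(\chi^2_{d'}(\nu))\big]=\mathbb E\,e'(\chi^2_{d'+2}(\nu)).$$
The last step holds because $\chi^2_2$ is exponential with mean $2$. By Chebyshev's inequality, this derivative is $O(L^{-2})$ for $\nu\le C_0^2$.

After the null expectation is subtracted, each error therefore has mean $o(\varepsilon^2)$ and variance $o(d)$. The errors of different users are independent. Each nonempty part has a denominator of order $\Lambda$, and $\Lambda\ge n$. The total effect on $\widehat E$ is $o(n\varepsilon^2+\sqrt{nd})/\Lambda=o(\sqrt v)$.

**Inner products.** Condition on the data of the users before $j$, and suppose $M_j\ne0$; otherwise there is no error. Then $\langle X_j,M_j\rangle/\|M_j\|$ is normal with variance $1$ and mean $\theta=\langle\mu,M_j\rangle/\|M_j\|$, where $|\theta|\le C_0$. The clipping bias is odd in $\theta$, with derivative $-\Pr[|\theta+N|>L]=o(1)$. So the error has conditional mean $o(1)|\langle\mu,M_j\rangle|$ and conditional second moment $o(1)\|M_j\|^2$.

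By (2), $n\lambda\varepsilon^2\asymp\sqrt k$. Hence
$$\mathbb E\|M_j\|^2\lesssim nk+n^2\lambda^2\varepsilon^2\lesssim nk,\qquad\mathbb E|\langle\mu,M_j\rangle|\lesssim n\lambda\varepsilon^2+\sqrt{n\lambda\varepsilon^2}\lesssim\sqrt k.$$
Split the sum of the errors into its conditional means and a martingale. Both parts are $o(n\sqrt k)=o(\Lambda\sqrt v)$ in $L^1$. The scalars $\langle X_j,M_j'\rangle$ are handled in the same way, with the users in reverse order. ∎

## Appendix B. Omitted Proofs: Lower Bounds

### B.1. Proof of Lemma 13

Let $R_i=\operatorname{tr}(\Gamma H_i)$. The pairs $(S_i,R_i)$ are independent and centered. By Jensen's inequality,
$$\mathbb ER_i^2\le2\|\Gamma\|_F^2,\qquad\mathbb ER_i^6\lesssim\|\Gamma\|_F^6\lesssim s^6/n^3,\qquad\mathbb E\langle S_i,z\rangle^6\le15\|z\|^6\quad\text{for all }z.$$
In particular,
$$\operatorname{Var}\Xi_\Gamma=2\sum_{i\ne j}\operatorname{tr}(\Gamma J_i\Gamma J_j)+\sum_i\mathbb ER_i^2\le(1+o(1))s^2.$$

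We use Lindeberg replacement for multilinear forms, as in Rotar' (1979). Replace the pairs, one at a time, by centered Gaussian vectors with the same covariances. These satisfy the same moment bounds, up to constants. At step $i$, the part of the statistic that depends on the $i$th pair is
$$\Delta_i=2S_i^\top\Gamma\sum_{j\ne i}S_j+R_i.$$
We have $\sum_i\mathbb E\Delta_i^2\lesssim s^2$. The Marcinkiewicz–Zygmund inequality in Hilbert space and Lemma 7(b) give $\mathbb E\|\sum_{j\ne i}S_j\|^6\lesssim(nk)^3$. Therefore
$$\sum_i\mathbb E\Delta_i^6\lesssim n^4k^3+s^6/n^2=o(s^6).$$
Hölder's inequality now gives $\sum_i\mathbb E|\Delta_i|^3=o(s^3)$, for both the original and the replaced pair. So the replacement changes $\mathbb Ef(\Xi_\Gamma/s)$ by $o(1)$, for every $f$ with three bounded derivatives.

After replacement, write $(S_i,R_i)$ as a linear image of a standard Gaussian vector $g_i$, with $S_i=A_ig_i$. The block matrix $(A_i^\top\Gamma A_j)_{i,j}$ is positive semidefinite, with norm $n\|\tilde J\|$. Its block diagonal is positive semidefinite, with no larger norm. So their difference, which is the matrix of the quadratic part, has norm at most $n\|\tilde J\|=o(s)$.

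Diagonalizing this matrix writes the statistic as $\sum_l(a_l(N_l^2-1)+b_lN_l)$, where the $N_l$ are independent standard normals and $\max_l|a_l|=o(s)$. Its cumulant of order $p\ge3$ is $O(s^2\max_l|a_l|^{p-2})=o(s^p)$.

Every subsequential limit of $\Xi_\Gamma/s$ is thus a centered normal law of variance at most $1$. Since second moments are bounded, domination follows. ∎

### B.2. Proof of Lemma 14

Let $\mathsf E_i$ denote conditional expectation given $\mathcal F$ and all samples except $X_i$. By conditional independence, the $\mathsf E_i$ are commuting orthogonal projections.

**Lemma 16** *Let $U=\sum_A\psi_A$, where $A$ runs over subsets of $[n]$ of one fixed positive size. Suppose that $\psi_A$ depends only on $(X_i)_{i\in A}$, and that the $\psi_A$ are orthogonal in $L^2$. Then*
$$\mathbb E\big(\mathbb E[U\mid\mathcal F]\big)^2\le\sum_A\sum_{i\in A}\mathbb E(\mathsf E_i\psi_A)^2.$$

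**Proof** Given $\mathcal F$, the Hoeffding component of $U$ indexed by $A$ is $\psi'_A=\prod_{i\in A}(1-\mathsf E_i)\psi_A$. Hence
$$\sum_A\mathbb E\psi_A^2=\mathbb EU^2\ge\mathbb E(\mathbb E[U\mid\mathcal F])^2+\sum_A\mathbb E(\psi'_A)^2.$$
Now use $1-\prod_{i\in A}(1-\mathsf E_i)\preceq\sum_{i\in A}\mathsf E_i$. ∎

**Part 1.** By the AM–GM inequality, $\operatorname{tr}(\Sigma_i\Sigma_j)\ge d\,e^{y/d}$, where $y=\ln\det\Sigma_i+\ln\det\Sigma_j$. Bound this convex function of $y$ by its tangent at $y=-4\ell\ln2$, and apply Lemma 7(b). This gives
$$\operatorname{tr}(\Sigma_i\Sigma_j)\ge16^{-r}\Big(d+\sum_{a\in\{i,j\}}\big(\operatorname{tr}H_a-2(K_a-\ell\ln2)\big)\Big).\tag{8}$$
In particular, $\mathbb E\operatorname{tr}(\Sigma_i\Sigma_j)\ge d\,16^{-r}$.

For $i\ne j$, the variables $\langle X_i,S_j\rangle$ and $\langle X_i-S_i,X_j-S_j\rangle$ are projections of $\langle X_i,X_j\rangle$ onto orthogonal subspaces. The second has second moment $\mathbb E\operatorname{tr}(\Sigma_i\Sigma_j)$. Therefore
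$$\mathbb E\langle X_i,S_j\rangle^2\le d(1-16^{-r})\le2k.\tag{9}$$
Lemma 16 now yields $\mathbb Eq^2\lesssim n^2k$, $\mathbb E\rho_i^2\lesssim nk$, and $\mathbb Ew_{ij}^2\lesssim k$. This proves Part 1.

**Part 2.** Jensen's inequality and the standard bound for Gaussian Gram matrices (Vershynin, 2018, Theorem 4.6.1) give $\mathbb E\|w\|\le\mathbb E\|G\|\lesssim n+\sqrt{nd}$. This is $o(\sigma)$ by (2).

We bound $\|\rho\|_\infty$ in two ways. First, $\rho_i$ is a conditional expectation of $\langle X_i,\sum_{j\ne i}X_j\rangle$, whose $L^{12}$ norm is $O(\sqrt{nd})$. By (2),
$$\mathbb E\|\rho\|_\infty/\sigma\lesssim n^{1/12}k^{-1/4}.$$
Second, let $S^*=\max_i\|S_i\|$, so that $\|\rho\|_\infty\le S^*(\|\sum_jS_j\|+S^*)$. By Lemma 7(b), $\|S^*\|_{L^2}\lesssim n^{1/12}\sqrt k$. Since $\mathbb Eq=0$, we also have $\mathbb E\|\sum_jS_j\|^2\lesssim nk$. Hence
$$\mathbb E\|\rho\|_\infty/\sigma\lesssim n^{1/12}\sqrt{k/n}.$$
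The geometric mean of these two bounds, with weights $2/3$ and $1/3$, is $n^{-1/12}\to0$.

**Part 3.** Let $C_i=\mathbb I+H_i=\Sigma_i+S_iS_i^\top$. Since $S_iS_i^\top\preceq C_i$,
$$\|\rho\|^2\le\sum_i\sum_{j,l\ne i}S_j^\top C_iS_l=\sum_{i\ne j}S_j^\top C_iS_j+(n-2)q+U_3,\qquad U_3:=\sum_{i,j,l\text{ distinct}}S_j^\top H_iS_l.$$
We also have the identity
$$\operatorname{tr}(C_iC_j)-\operatorname{tr}(\Sigma_i\Sigma_j)=S_j^\top C_iS_j+S_i^\top C_jS_i-w_{ij}^2.$$
Together these give
$$V\le2\sum_{i\ne j}\operatorname{tr}(C_iC_j)-2\sum_{i\ne j}\operatorname{tr}(\Sigma_i\Sigma_j)+4(n-2)q+4U_3.\tag{10}$$

We treat the first three terms in turn.

- The sum $\sum_{i\ne j}\operatorname{tr}(C_iC_j)$ is the conditional expectation of $\sum_{i\ne j}\langle X_i,X_j\rangle^2$. The latter has mean $n(n-1)d$ and variance $O(n^3d+n^2d^2)$, which is $o(\sigma^4)$ by (2).
- By (8), (6), and Lemma 7(b), the sum $\sum_{i\ne j}\operatorname{tr}(\Sigma_i\Sigma_j)$ is at least $n(n-1)d\,16^{-r}$ minus a nonnegative variable of mean $O(n\sqrt{nd}+n^2)=o(\sigma^2)$.
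- By Part 1, $n\,\mathbb E|q|=o(\sigma^2)$.

In view of (10), it remains to prove that $\mathbb EU_3^2=o(n^4k^2)$.

Let $\psi=X_j^\top(X_iX_i^\top-\mathbb I)X_l$. It has mean zero in each of its three arguments, and $\mathbb E[\psi\mid\mathcal F]=S_j^\top H_iS_l$. Group these kernels by the set $\{i,j,l\}$ and apply Lemma 16. By the symmetry between $j$ and $l$, it suffices to show, uniformly over distinct $i,j,l$, that
$$\mathbb E(\mathsf E_j\psi)^2+\mathbb E(\mathsf E_i\psi)^2\lesssim d\,k^{9/8}.\tag{11}$$
Indeed, (2) gives $nk^2\gtrsim dk^{3/2}$, so the right side of (11) is $o(nk^2)$.

If $\ell>d$, then $k\asymp d$, and (11) follows from $\mathbb E\psi^2\lesssim d^2$. Assume from now on that $\ell\le d$, so that $\|K_i\|_{L^p}\lesssim k$ for fixed $p$. We use the following instance of Hölder's inequality. If $y,z\ge0$ satisfy $\mathbb Ey\lesssim k$, $\|y\|_{L^2}\lesssim k^2$, and $\|z\|_{L^{16}}\lesssim d$, then
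$$\mathbb E[yz]\le(\mathbb Ey)^{7/8}\,\|y\|_{L^2}^{1/8}\,\|z\|_{L^{16}}\lesssim d\,k^{9/8}.\tag{12}$$

*The first term of (11).* We have $\mathsf E_j\psi=\langle X_i,S_j\rangle\langle X_i,X_l\rangle-\langle S_j,X_l\rangle$. The last inner product is handled by (9). For the product, take $y=\langle X_i,S_j\rangle^2$ and $z=\langle X_i,X_l\rangle^2$. By (9), $\mathbb Ey\lesssim k$.

For every unit vector $u$, the density bound gives $\Pr[|\langle X_i,u\rangle|>s\mid\mathcal F]\le2e^{K_i-s^2/2}$. Hence $\mathbb E[y^2\mid\mathcal F]\lesssim\|S_j\|^4(1+K_i)^2$, and so $\|y\|_{L^2}\lesssim k^2$. Thus (12) applies.

*The second term of (11).* We have $\mathsf E_i\psi=X_j^\top H_iX_l$. Split $H_i=H_i'+P_i$ spectrally, where $P_i$ keeps the eigenvalues larger than $1$. Then $\|H_i'\|\le1$ and $0\preceq P_i\preceq C_i\preceq2\mathbb I+P_i$.

Since $\Sigma_i\preceq C_i$, Lemma 7(b) gives $\operatorname{tr}H_i-\ln\det(\mathbb I+H_i)\le2K_i$. For $a>-1$ we have $a-\ln(1+a)\ge\frac14\min(a^2,|a|)$. Therefore
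$$\|H_i'\|_F^2+\operatorname{tr}P_i\le8K_i.$$
For the contribution of $H_i'$,
$$\mathbb E[(X_j^\top H_i'X_l)^2\mid\mathcal F]=\operatorname{tr}(H_i'C_jH_i'C_l)\le4\|H_i'\|_F^2+2\operatorname{tr}P_j+2\operatorname{tr}P_l+\operatorname{tr}P_j\operatorname{tr}P_l,$$
which has mean $O(k^2)$. For the contribution of $P_i$, put $y_{ij}=\operatorname{tr}(P_iP_j)$. Then
$$\mathbb E[(X_j^\top P_iX_l)^2\mid\mathcal F]\le\operatorname{tr}(P_iC_j)\operatorname{tr}(P_iC_l)\le(2\operatorname{tr}P_i+y_{ij})(2\operatorname{tr}P_i+y_{il}).$$
As $k^2\le dk$, it suffices to show that $\mathbb Ey_{ij}^2\lesssim dk^{9/8}$.

By conditional independence,
$$\mathbb E\operatorname{tr}(H_iH_j)=\mathbb E\operatorname{tr}\big((X_iX_i^\top-\mathbb I)(X_jX_j^\top-\mathbb I)\big)=0.$$
Expanding the left side gives
$$\mathbb Ey_{ij}\le\mathbb E\big[\|H_i'\|_F\|H_j'\|_F+\operatorname{tr}P_i+\operatorname{tr}P_j\big]\lesssim k.$$
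Next, $y_{ij}\le\operatorname{tr}P_i\operatorname{tr}P_j$, so $\|y_{ij}\|_{L^2}\lesssim k^2$. Finally, $y_{ij}\le\operatorname{tr}(C_iC_j)=\mathbb E[\langle X_i,X_j\rangle^2\mid\mathcal F]$, so $\|y_{ij}\|_{L^{16}}\lesssim d$. Applying (12) with $y=z=y_{ij}$ completes the proof. ∎

### B.3. Proof of Lemma 15

Apply Möbius inversion on partitions of the $2s$ index positions. This writes $\mathcal M_s(w)$ as a combination of sums in which the indices in each block are identified and are otherwise unrestricted. The coefficient of a partition is $\prod_B(-1)^{|B|-1}(|B|-1)!$.

Each partition defines a multigraph with $s$ edges. Both the coefficient and the sum factor over its connected components. A loop makes the sum zero. A component with one edge contributes $q$. Two given edges can be joined at one vertex in four ways, or at both vertices in two ways. Their total contribution is $-4\|\rho\|^2+2\|w\|_F^2=-V$.

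So the partitions whose components have at most two edges contribute a sum over partial pairings of the $s$ edges, with weight $q$ for each singleton and $-V$ for each pair. This sum is $\mathrm{He}_s(q;V)$.

It remains to show that a connected loopless multigraph with $e\ge3$ edges has a sum of size $O(\delta)$. If all its degrees are at most two, it is a path or a cycle. The sum is then $\rho^\top w^{e-2}\rho$ or $\operatorname{tr}w^e$, and its absolute value is at most $\delta^{e-2}R^2$.

Otherwise, first sum over the leaves. This leaves $e$ factors of the form $\rho_i$ or $w_{ij}$, with every index in at least two factors. For any such expression, the absolute value of the sum is at most the product of the $\ell_2$ norms of the factors. This follows by applying Cauchy–Schwarz to one index at a time.

Before using this bound, pick an index $i$ that lies in at least three factors, and merge two of those factors into their product. If another index now lies only in the merged factor, sum over it. The merged factor is one of
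$$\rho_i^2,\qquad\rho_iw_{ij},\qquad w_{ij}w_{il},\qquad w_{ij}^2,\qquad\textstyle\sum_jw_{ij}^2.$$
We have $|\rho_i|\le\delta$, and each row of $w$ has norm at most $\delta$. So each of these arrays has $\ell_2$ norm at most $\delta R$. Every remaining index still lies in at least two factors, and the sum is at most $\delta R^{e-1}$ in absolute value. ∎

## Appendix C. Omitted Proofs: Miscellaneous

**Proof of Lemma 7** (a) We use the standard rectangle and leaf-counting argument (see Han et al., 2018). Given the samples, a leaf $\pi$ has probability $\prod_ig_{i,\pi}(X_i)$, for some functions $0\le g_{i,\pi}\le1$. Let $p_{i,\pi}=\mathbb Eg_{i,\pi}(X_i)$. The posterior at $\pi$ is a product measure with $f_i=g_{i,\pi}/p_{i,\pi}$. Hence
$$\mathbb E\|f_i\|_\infty\le\sum_\pi\prod_{j\ne i}p_{j,\pi}.$$
If user $i$ wrote fair coins instead, the leaf $\pi$ would have probability at least $2^{-\ell}\prod_{j\ne i}p_{j,\pi}$. These probabilities sum to one, so the displayed sum is at most $2^\ell$.

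(b) The relative entropy of the posterior of $X_i$ with respect to $\mathcal G(0,\mathbb I_d)$ is at most $K_i$. Gaussians maximize entropy for a given covariance, so this relative entropy is at least
$$\tfrac12(\operatorname{tr}H_i-\ln\det\Sigma_i)=\tfrac12\|S_i\|^2+\tfrac12(\operatorname{tr}\Sigma_i-d-\ln\det\Sigma_i)\ge\tfrac12\|S_i\|^2.$$
From $\mathbb Ee^{K_i}\le2^\ell$ we get $\mathbb EK_i\le\ell\ln2$ and $\Pr[K_i>\ell\ln2+s]\le e^{-s}$. Since $K_i\ge0$, these give all the claims about $K_i$. The moment bound for $S_i$ follows from $\|S_i\|^2\le2K_i$ when $\ell\le d$, and from Jensen's inequality when $\ell>d$.

(c) We have $\mathbb I-J=\mathbb E\Sigma_1\succeq0$ and $\mathbb E\operatorname{tr}H_1=0$. By (b) and the concavity of $\ln\det$,
$$\ln\det(\mathbb I-J)\ge\mathbb E\ln\det\Sigma_1\ge-\ell\ln4.$$
So the eigenvalues of $J$ can be written as $\lambda(r_1),\dots,\lambda(r_d)$, with $r_a\ge0$ and $\sum_ar_a\le\ell$. The functions $\lambda$ and $\eta$ are increasing and concave, and $\lambda^2\le\eta$. Jensen's inequality gives $\operatorname{tr}J\le d\lambda(r)$ and $\|J\|_F^2\le d\,\eta(r)$. ∎
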